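# Kendall-Optimal Ranking by the Posterior Mean in the Thurstone-Mosteller Model without the Non-Symmetric Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Thurstone-Mosteller (TM) model with a standard Gaussian prior, sorting by posterior mean is known to maximize the expected Kendall's $\tau$ under a non-symmetric condition on the posterior. That condition forces the posterior mean and the posterior majority to order each pair alike. We show that it can fail with constant probability in arbitrarily large samples, and we give guarantees that do not use it. Let $d$ be the largest number of comparisons involving one item, and let $\kappa=1+\sqrt{\log d}$. On every data set, the two orders agree on a pair once its posterior mean gap exceeds $\kappa/6$ times its posterior variance. On every non-adaptive design, they disagree with probability $O(\kappa^3R)$, where $R$ is the regularized effective resistance of the pair. In comparison, every method misorders the pair with probability at least $\sqrt R/6$. Neither bound involves the number of items. The factor $\kappa/6$ and the power of $R$ are optimal.

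**Keywords:** Thurstone-Mosteller model, pairwise comparisons, Kendall's $\tau$, posterior mean, loops, effective resistance.

## 1 Introduction

Rankings are inferred from pairwise comparisons in crowdsourcing, quality assessment and model evaluation. A Bayesian analyst reports the ranking with the largest posterior expectation of Kendall's $\tau$ (Chen et al. [2016]). This is an optimization over all permutations, so it is useful to know when sorting the posterior means solves it.

The paper *Conjugate Bayesian Online Ranking for Thurstone-Mosteller Model via Unified Skew-Normal Distributions*, cited as [SUN], gives a conditional answer. Write $\mathrm{Pred}_T(i>j)$ for the posterior probability that $\theta_i>\theta_j$. Theorem 1 of [SUN] states the *sign identity*

$$\operatorname{sign}\mathbb E[\theta_i-\theta_j\mid\text{data}]=\operatorname{sign}\big(\mathrm{Pred}_T(i>j)-\tfrac12\big).\tag{1}$$

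It assumes the *non-symmetric condition*: the posterior density $f$ of $\theta_i-\theta_j$ satisfies $f(s)\ne f(-s)$ for all $s>0$. When Eq. (1) holds for all pairs, the majority relation has no loops and the posterior mean ranking is optimal. The authors of [SUN] observed neither a violation nor a loop, and they ask when loops are absent. In fact, three comparisons can produce one.

**Example 1.** *Suppose that 1 beats 2, 2 beats 3, and 3 beats 1. By cyclic symmetry, the posterior means coincide and $\mathrm{Pred}_3(1>2)=\mathrm{Pred}_3(2>3)=\mathrm{Pred}_3(3>1)=:p$. Let $E$ be the set of scores that agree with exactly two outcomes, so that $3p=1+\Pr(E\mid\text{data})$. Up to a null set, the complement of $E$ is $-E$.*

*For $\boldsymbol\theta\in E$, let $\sqrt2a,\sqrt2b>0$ be the gaps in those two comparisons. The ratio of the posterior densities at $\boldsymbol\theta$ and $-\boldsymbol\theta$ is $e^{\ell(a)+\ell(b)-\ell(a+b)}$, where $\ell(x)=\log(\Phi(x)/\Phi(-x))$. This is below one, since $\ell(0)=0$ and $\ell$ is strictly convex on $[0,\infty)$ by Lemma 1. Hence $p<1/2$. Eq. (1) fails for every pair, and the majority relation is a loop.*

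The non-symmetric condition is also far from necessary. We exhibit designs on which it fails with probability at least $1/3-o(1)$, although Eq. (1) holds with probability tending to one. In this paper we drop the condition, and determine where and how often Eq. (1) can fail.

**Contributions.**

- We prove Eq. (1) outside an explicit margin, for all data sets, including actively sampled ones.
- We bound the probability that Eq. (1) fails on any non-adaptive design. Up to a logarithmic factor, it is at most the square of the Bayes error of the pair.
- We deduce approximate optimality of the posterior mean ranking on all data, and exact optimality with high probability on sufficiently informative designs.
- We show that the margin, the worst-case approximation ratio and the power in the probability bound are sharp.

**Organization.** Section 2 discusses earlier work. Section 3 treats arbitrary data, Section 4 treats data drawn from the model, and Section 5 gives lower bounds. Section 6 concludes. The appendix contains the proofs.

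## 2 Related Work

**Bayesian Ranking from Pairwise Comparisons.** The closest work is [SUN], which builds on the probit conjugacy of Durante [2019]. He et al. [2026] show that sorting the means is Kendall-optimal for a Gaussian posterior, and note that the two rankings can differ in general. Jayasinghe et al. [2026] prove consistency of the posterior mean ranking in a Bradley-Terry model under adaptive sampling. For Bradley-Terry estimation on general graphs, see Han et al. [2026], who use effective resistance, and Yang and Ma [2026].

**In our work,** the posterior is exact and the sample is finite. The guarantees cover pairs whose true order is still uncertain, on which consistency gives no information.

**Log-Concave Distributions.** A log-concave law puts mass at least $1/e$ on each side of its mean (Grünbaum's inequality; see Lovász and Vempala [2007]). Caplin and Nalebuff [1991] applied this to majority voting, and our upper bound $e-1$ is the same observation.

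Several of our tools are borrowed. Comparing mean and median through opposite quantiles follows van Zwet [1979], and the condition $|U'''|\le\kappa U''$ is that of Bach [2010]. Differentiating a marginal along a transport field follows Ball et al. [2003] and the $L^2$ method surveyed by Cordero-Erausquin and Klartag [2012]. We bound that field using the equation of Helffer and Sjöstrand [1994] and a maximum principle in the manner of Caffarelli [2000].

**In contrast** to these tools, which describe a single distribution, our probability bound concerns how the posterior varies with the data. It combines the derivative formula of Russo [1981] with an identity that splits the posterior curvature into the influences of individual comparisons.

## 3 Posterior Mean Ranking on Arbitrary Data

### 3.1 Basic Setup

We use the model of [SUN]. There are $N\ge2$ items with scores $\boldsymbol\theta\sim\mathcal N_N(\mathbf 0,I_N)$. Given $\boldsymbol\theta$, item $a$ beats item $b$ with probability $\Phi((\theta_a-\theta_b)/\sqrt2)$, independently across $T\ge1$ comparisons. If $a$ beats $b$ in comparison $t$, put $x_t=(e_a-e_b)/\sqrt2$. Whether or not pairs are selected adaptively, the posterior is proportional to

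$$e^{-|\boldsymbol\theta|^2/2}\prod_{t=1}^T\Phi(x_t^\top\boldsymbol\theta).$$

Let $m_{ij}$, $\nu_{ij}$ and $\sigma_{ij}^2$ be the posterior mean, median and variance of $\theta_{ij}=\theta_i-\theta_j$. Eq. (1) says that $m_{ij}$ and $\nu_{ij}$ have the same sign. Let $d\le T$ be the largest number of comparisons involving one item, and set

$$\kappa=1+\sqrt{\log d}.$$

Maximizing the expected Kendall's $\tau$ is the same as minimizing the expected number of discordant pairs,

$$L_T(\pi)=\sum_{\pi(i)>\pi(j)}\mathrm{Pred}_T(j>i)\ \ge\ L_T^*:=\sum_{i<j}\min\{\mathrm{Pred}_T(i>j),\mathrm{Pred}_T(j>i)\}.$$

The ranking $\pi_{pos}$ sorts the posterior means, with ties broken arbitrarily. A *loop* is a cycle of items along which $\mathrm{Pred}_T\ge1/2$, not always with equality. This includes the loops in Definition 1 of [SUN].

### 3.2 The Sign Identity outside a Margin

**Theorem 1.** *For every data set and every pair $(i,j)$,*

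$$|m_{ij}-\nu_{ij}|\le\frac{\kappa}{6}\,\sigma_{ij}^2 .$$

*In particular, Eq. (1) holds whenever $|m_{ij}|>\kappa\sigma_{ij}^2/6$.*

The proof is in A.3. The elementary bound $|m_{ij}-\nu_{ij}|\le\sigma_{ij}$ leaves open all pairs with $|m_{ij}|\le\sigma_{ij}$, which are the hardest to order. Theorem 1 shrinks this window from the standard deviation to the scale of the variance.

**Corollary 1.** *For every data set,*

$$L_T(\pi_{pos})\le\min\Big\{e-1,\ 1+\kappa\max_{i<j}\sigma_{ij}\Big\}\,L_T^*.$$

*Moreover, every loop contains a link $(i,j)$ with $\mathrm{Pred}_T(i>j)\le\frac12+\kappa\sigma_{ij}/6$.*

This is also proved in A.3.

## 4 Exact Optimality on Arbitrary Designs

Suppose now that the compared pairs, which form the *design*, are fixed in advance. Define

$$R_{ij}=(e_i-e_j)^\top\Big(I_N+\sum_t x_tx_t^\top\Big)^{-1}(e_i-e_j).$$

This regularized effective resistance depends only on the design. Probabilities in this section are over both the prior and the outcomes.

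**Theorem 2.** *There is an absolute constant $C$ such that, for every $N$, every design and every pair $(i,j)$,*

$$\Pr\big(\text{Eq. (1) fails for }(i,j)\big)\le C\kappa^3R_{ij}.$$

*On the other hand, every rule that guesses the sign of $\theta_{ij}$ from the data errs with probability at least $\sqrt{R_{ij}}/6$.*

The proof is in A.4. No connectivity, regularity or separation assumption is made. Theorem 1 alone does not give this bound. Its window is about as wide as the effect of one comparison on $m_{ij}$, so one must still show that the discrete data do not concentrate there.

**Corollary 2.** *With probability at least $1-C\kappa^3\sum_{i<j}R_{ij}$, there are no loops and $\pi_{pos}$ exactly maximizes the expected Kendall's $\tau$. In addition,*

$$\mathbb E L_T(\pi_{pos})\le\Big(1+6C\kappa^3\max_{i<j}\sqrt{R_{ij}}\Big)\,\mathbb E L_T^*.$$

For example, compare every pair $n$ times. Then $d=n(N-1)$ and $R_{ij}=4/(2+nN)\asymp1/d$. The ratio of expected losses tends to one as $d\to\infty$, uniformly in $N$. Exact optimality holds with probability tending to one once $d/(\log d)^{3/2}\gg N^2$. By contrast, every method misorders at least a constant times $N^2/\sqrt d$ pairs on average, a number that diverges as long as $d\ll N^4$.

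## 5 Sharpness of the Guarantees

**Theorem 3.**

*(a) For every $\varepsilon>0$ there are three-item data sets, with $d$ arbitrarily large, in which Eq. (1) fails for a pair with $m_{ij}\ge(1-\varepsilon)\kappa\sigma_{ij}^2/6$.*

*(b) The supremum of $L_T(\pi_{pos})/\min_\pi L_T(\pi)$ over all data sets is $e-1$.*

*(c) Let $N=3$. Compare the pair $(1,3)$ $n$ times and the pair $(2,3)$ $n^4$ times, so that $R_{12}\asymp1/n$ and $\kappa\asymp\sqrt{\log n}$. For large $n$, Eq. (1) fails for $(1,2)$ with probability at least $c/n$, where $c>0$ is a constant. The non-symmetric condition fails for this pair with probability at least $1/3-o(1)$.*

The proof is in A.5. In part (c), the theorem of [SUN] is inapplicable to asymptotically at least a third of the data, by probability. Theorem 2 gives its conclusion with probability $1-O((\log n)^{3/2}/n)$.

## 6 Conclusions and Discussions

The sign identity is false in general, but it can fail only within a margin proportional to the posterior variance. On every non-adaptive design, the failure probability is at most the squared Bayes error of the pair, up to a logarithmic factor.

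We have not determined the best power of $\kappa$ in Theorem 2, and symmetric designs may admit a smaller failure probability. Theorem 1 and Corollary 1 cover active sampling, whereas Theorem 2 does not. Our results locate loops and bound their probability, but do not characterize the data sets that contain one.

## Appendix A Proofs

The letters $c,C$ denote positive absolute constants that may change between lines. We use three standard facts about a log-concave density on $\mathbb R$ with variance $\sigma^2$ (Lovász and Vempala [2007], Section 5):

- **(F1)** Each side of the mean has mass at least $1/e$.
- **(F2)** The density is at most $1/\sigma$.
- **(F3)** The $k$-th absolute central moment is at most $C_k\sigma^k$.

### A.1 Bounds for the Probit Likelihood

Put $\psi=-\log\Phi$, $\lambda=\phi/\Phi$, $\eta(x)=x+\lambda(x)$ and $K=\sqrt2\kappa$.

**Lemma 1.** *We have $\psi''=\lambda\eta\in(0,1)$, $\eta'=1-\psi''$ and $-\eta\psi''\le\psi'''<0$. All derivatives of $\psi$ of order at least two are bounded. Moreover,*

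$$\lambda\,(\eta-K)_+\le\frac1{2d},\qquad|\psi'''|\le K\Big(\psi''+\frac1d\Big).$$

*Proof.* From $\psi'=-\lambda$ and $\lambda'=-\lambda\eta$ we get the two identities, and also

$$-\psi'''=\lambda\eta^2-\lambda(1-\psi'').\tag{2}$$

Sampford [1953] proved that the standard normal hazard function $\lambda(-x)$ has first derivative in $(0,1)$ and positive second derivative. That is, $0<\psi''<1$ and $\psi'''<0$. Eq. (2) then gives $|\psi'''|\le\eta\psi''$.

For $k\ge3$, $-\psi^{(k)}(x)$ is the $k$-th cumulant of $\mathcal N(x,1)$ conditioned to be positive. This law is log-concave with variance $1-\psi''(x)<1$, so (F3) bounds the cumulant.

The displayed inequalities are immediate when $\eta(x)\le K$. Suppose $r=\eta(x)-K>0$. Since $\eta$ increases and $\eta(0)<0.8$, we have $x>0$ and $\lambda(x)\le2\phi(x)<0.8$. Hence $x=K+r-\lambda(x)\ge\sqrt{2\log d}+r$, and so $\lambda(x)\le0.8e^{-r^2/2}/d$. This gives $r\lambda\le1/(2d)$. As $K\ge\sqrt2$, it also gives

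$$|\psi'''|-K\psi''\le r(K+r)\lambda\le(0.49K+0.59)/d\le K/d.\qquad\square$$

### A.2 Conditioning on a Score Difference

Fix $(i,j)$. Let $f=e^{-U}$ be the posterior density of $\theta_{ij}$, and drop the subscripts from $m,\nu,\sigma,R$. Let $P=I_N-\mathbf 1\mathbf 1^\top/N$ and

$$V(\boldsymbol\theta)=\tfrac12|P\boldsymbol\theta|^2+\sum_t\psi(x_t^\top\boldsymbol\theta).$$

The average score is independent of the score differences under the posterior. Therefore $\boldsymbol\theta-\theta_j\mathbf 1$ has density proportional to $e^{-V}$ on $\{\theta_j=0\}$. On this space write $\theta_i=s$, let $y\in\mathbb R^{N-2}$ collect the other coordinates, and let $\mathbb E_s$ denote conditional expectation given $s$.

The Hessian of $V$ is a weighted Laplacian: $(\nabla^2V z)_k=\sum_{a\ne k}c_{ka}(z_k-z_a)$ with $c_{ka}(\boldsymbol\theta)\ge1/N$. Since $(z_a-z_b)^2/2\le(Pz)_a^2+(Pz)_b^2$, we have

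$$\sum_t(x_t^\top z)^2\le d|Pz|^2.\tag{3}$$

If $v\in[0,1]^N$, then $|x_t^\top v|\le1/\sqrt2$. Lemma 1 and Eq. (3) therefore give

$$|\nabla^3V[v,z,z]|\le\kappa\,\nabla^2V[z,z]\quad\text{for all }z.\tag{4}$$

These properties persist if one term $\psi(x_t^\top\boldsymbol\theta)$ is replaced by $(x_t^\top\boldsymbol\theta)^2/2$. We call this *recording a tie* in comparison $t$.

**Lemma 2.** *With or without a tie, for each $s$ there is a field $v(y)\in[0,1]^N$ with $v_i=1$ and $v_j=0$ such that:*

*(a) $\frac d{ds}\mathbb E_sG=\mathbb E_s[\nabla G^\top v]$ for every smooth $G$ that grows at most polynomially together with its gradient;*

*(b) $U''(s)\ge\mathbb E_s\nabla^2V[v,v]\ge1/2$;*

*(c) $|U'''(s)|\le\kappa U''(s)$.*

*Proof.* If $N=2$, take $v=e_i$ and use Eq. (4). Assume $N\ge3$ and fix $s$. Put

$$H=\nabla_y^2V\succeq(2/N)I,\qquad\mathcal L=\Delta_y-\nabla_yV^\top\nabla_y,\qquad b=\partial_sV-\mathbb E_s\partial_sV.$$

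*Step 1: construction.* Let $\mathsf Y_r$ solve $d\mathsf Y_r=-\nabla_yV(\mathsf Y_r)\,dr+\sqrt2\,dB_r$ with $\mathsf Y_0=y$. Its derivative in $y$ solves $J'=-HJ$, so it has norm at most $e^{-2r/N}$. Each higher derivative solves the same equation with a forcing term. That term is a sum of products of at least two lower derivatives, with bounded coefficients. By induction, derivatives of every positive order are $O(e^{-2r/N})$, uniformly in $y$.

The same then holds for $y\mapsto\mathbb E\,b(\mathsf Y_r)$, which has mean zero under $\mathbb E_s$. Thus $\varphi=-\int_0^\infty\mathbb E\,b(\mathsf Y_r)\,dr$ is smooth, has bounded derivatives of every positive order, and solves $\mathcal L\varphi=b$.

Let $M=\nabla^2\varphi$, and extend $\nabla\varphi$ to $v$ by setting $v_i=1$ and $v_j=0$. Integration by parts gives (a):

$$\tfrac d{ds}\mathbb E_sG=\mathbb E_s[\partial_sG-G\,\mathcal L\varphi]=\mathbb E_s[\nabla G^\top v].$$

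Differentiating $\mathcal L\varphi=b$ once and twice in $y$ gives

$$\mathcal Lv_k=\sum_{a\ne k}c_{ka}(v_k-v_a)\quad(k\ne i,j),\qquad\mathcal LM=HM+MH+\nabla^3V[v,\cdot,\cdot].\tag{5}$$

*Step 2: maximum principles.* By strong convexity, $\mathcal L|y|^2\le C_0$ for some finite $C_0>0$, which may depend on $V$ and $s$. For $\varepsilon>0$, maximize $v_k(y)-\varepsilon|y|^2$ over $y$ and $k\ne i,j$. At a maximizer, $\mathcal Lv_k\le\varepsilon C_0$. If $v_k>1$ there, every term of the sum in Eq. (5) is nonnegative, and the term $a=i$ gives $v_k\le1+N\varepsilon C_0$. Letting $\varepsilon\to0$ proves that all $v_k\le1$ everywhere. The same argument for $-v_k$, using $a=j$, proves $v_k\ge0$.

Next maximize $\pm z^\top M(y)z-\varepsilon|y|^2$ over $y$, unit vectors $z$ and the sign. At a maximizer, $\pm Mz=\rho z$ with $\rho=\|M(y)\|$. Eqs. (4) and (5) give

$$\varepsilon C_0\ge2\rho\,z^\top Hz\pm\nabla^3V[v,z,z]\ge(2\rho-\kappa)\,z^\top Hz.$$

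Since $H\succeq(2/N)I$, letting $\varepsilon\to0$ proves $\|M\|\le\kappa/2$ everywhere.

*Step 3: expansion.* For small $\delta$, the map $y\mapsto y+\delta\nabla\varphi(y)$ is a diffeomorphism. Changing variables gives

$$U(s+\delta)-U(s)=-\log\mathbb E_se^{-W_\delta},\qquad W_\delta=V(\boldsymbol\theta+\delta v)-V(\boldsymbol\theta)-\log\det(I+\delta M).$$

The coefficient of $\delta$ in $W_\delta$ is $\partial_sV-\mathcal L\varphi$, which does not depend on $y$. The next two coefficients are bounded, and the remainder is uniformly $O(\delta^4)$. Hence $U(s+\delta)-U(s)=\mathbb E_sW_\delta+O(\delta^4)$, that is,

$$U''=\mathbb E_s\big[\nabla^2V[v,v]+\operatorname{tr}M^2\big],\qquad U'''=\mathbb E_s\big[\nabla^3V[v,v,v]-2\operatorname{tr}M^3\big].$$

Part (b) follows because $|Pv|^2\ge1/2$. Part (c) follows from Eq. (4) and $2|\operatorname{tr}M^3|\le\kappa\operatorname{tr}M^2$. $\square$

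### A.3 Proof of Theorem 1 and Corollary 1 for the Margin

*Proof of Theorem 1.* Let $F$ be the distribution function of $f$. For $r\ge0$, define $a(r)$ by $F(a-r)+F(a+r)=1$. Then $a$ is smooth and $a(0)=\nu$. Put $D(r)=U(a+r)-U(a-r)$. Implicit differentiation and integration by parts give

$$a'=\tanh(D/2),\qquad rD'-D=\int_{-r}^r(x+ra')\,U''(a+x)\,dx.\tag{6}$$

By Lemma 2(c), $e^{\kappa x}U''(a+x)$ is nondecreasing in $x$. So the average of $x$ over $[-r,r]$ with weight $U''(a+x)$ is at least its average with weight $e^{-\kappa x}$. The latter is $-r\Lambda(\kappa r)$, where $\Lambda(x)=\coth x-1/x$.

We also have $\Lambda(x)\le\tanh(x/3)$ for $x>0$. Indeed, with $u=2x/3$,

$$\coth x-\tanh(x/3)=\frac2{2\sinh u+\tanh u}\le\frac2{3u}=\frac1x,$$

because $2\cosh u+\cosh^{-2}u\ge3$.

Suppose $D(r)/r>2\kappa/3$ at some $r>0$. Then $a'>\tanh(\kappa r/3)\ge\Lambda(\kappa r)$, so Eq. (6) gives $(D/r)'>0$. The inequality therefore persists for all larger $r$. For these $r$,

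$$(a-r)'=\tanh(D/2)-1\ge-2e^{-2\kappa r/3}.$$

Thus $a-r$ is bounded below and $a+r\to\infty$, which contradicts $F(a-r)+F(a+r)=1$. Applying the same argument to $f(-s)$, we conclude that

$$|D(r)|\le2\kappa r/3,\qquad\text{and hence}\qquad|a(r)-\nu|\le\kappa r^2/6.\tag{7}$$

Let $Q=F^{-1}$ and $r_p=(Q(1-p)-Q(p))/2$ for $p<1/2$. Then $a(r_p)=(Q(p)+Q(1-p))/2$, so

$$|m-\nu|\le2\int_0^{1/2}|a(r_p)-\nu|\,dp\le\frac\kappa3\int_0^{1/2}r_p^2\,dp.$$

Finally, $r_p^2\le\frac12[(Q(p)-m)^2+(Q(1-p)-m)^2]$, so the last integral is at most $\sigma^2/2$. $\square$

*Proof of Corollary 1.* Theorem 1 and (F2) give $|F(m)-\frac12|\le\kappa\sigma/6$. If $\pi_{pos}$ places $i$ above $j$, then $m\ge0$, and the pair contributes $p=F(0)\le F(m)$ to the loss. If $p\le1/2$, this equals its contribution to $L_T^*$. Otherwise that contribution is $1-p$, which is at least $1/e$ by (F1). Then

$$\frac p{1-p}\le e-1,\qquad\frac p{1-p}=1+\frac{2p-1}{1-p}\le1+\frac{e\kappa\sigma}3\le1+\kappa\sigma.$$

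Summing over pairs proves the first claim. The mean differences around a loop sum to zero, so some link has $m\le0$. For that link, $\mathrm{Pred}_T\le1-F(m)\le\frac12+\kappa\sigma/6$. $\square$

### A.4 Proof of Theorem 2 and Corollary 2 for the Failure Probability

We first describe the posterior when the sign identity fails.

**Lemma 3.** *If Eq. (1) fails, then $|U'(0)|\le\kappa$ and $f(0)\ge c$. If also $h:=U''(0)^{-1/2}\le1/(2\kappa)$, then $hf(0)\ge c$, and $|U'|\le5/(2h)$ on $[-h,h]$.*

*Proof.* Letting $r\to0$ in Eq. (7) gives $|U'(\nu)|\le\kappa/3$. Both functions $\kappa U\pm U'$ are convex by Lemma 2(c). Let $X$ have density $f$, so that $\mathbb EU'(X)=0$. Jensen's inequality and the convexity of $U$ give

$$|U'(m)|\le\kappa\,\mathbb E[U(X)-U(m)]\le\kappa\,\mathbb E[U'(X)(X-m)]=\kappa.$$

If Eq. (1) fails, then $0$ lies in the closed interval between $m$ and $\nu$. Hence $|U'(0)|\le\kappa$, and by (F1) each half-line has mass at least $1/e$.

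By reflection, assume $U'(0)\ge0$. Since $U''\ge1/2$, we get $1/e\le\int_0^\infty f\le\sqrt\pi f(0)$. If $h\le1/(2\kappa)$, Lemma 2(c) gives $1/2\le h^2U''\le2$ on $[-h,h]$. This proves the bound on $|U'|$. It also gives $U'\ge1/(2h)$ on $[h,\infty)$, so $1/e\le\int_0^\infty f\le3hf(0)$. $\square$

Next we construct a weight that controls the curvature for all outcomes at once.

**Lemma 4.** *There is a positive, bounded, Lipschitz, translation-invariant function $w(\boldsymbol\theta)$, depending only on the design and the pair, with the following properties. For all outcomes, with or without a tie,*

$$\mathbb E_sw\ge\frac1{2U''(s)}.\tag{8}$$

*Under the prior, $\mathbb E\big[|\theta_i|w+|\partial_iw|\big]\le C\kappa R$ and $\mathbb E[w\mid\theta_{ij}=0]\le C\kappa R$.*

*Proof.* Let $z=(I_N+\sum_tx_tx_t^\top)^{-1}(e_i-e_j)$. Then $Pz=z$ and $R=|z|^2+\sum_t(x_t^\top z)^2$. Define

$$\omega(x)=\frac1{\psi''(|x|)+1/d},\qquad w(\boldsymbol\theta)=|z|^2+\sum_t(x_t^\top z)^2\,\omega(x_t^\top\boldsymbol\theta).$$

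The field of Lemma 2 satisfies $1=v_i-v_j=z^\top Pv+\sum_t(x_t^\top z)(x_t^\top v)$. By Cauchy-Schwarz, Eq. (3) and $\psi''(|x|)\le\psi''(x)<1$,

$$1\le w\Big(|Pv|^2+\sum_t\frac{(x_t^\top v)^2}{\omega(x_t^\top\boldsymbol\theta)}\Big)\le2w\,\nabla^2V[v,v].$$

Lemma 2(b) and Jensen's inequality give Eq. (8).

For $x\ge0$ we have $(1+x)/3\le\eta(x)\le1+x$, and so $\psi''(x)\ge(1+x)\phi(x)/3$. For a standard normal $\xi$, splitting at $K$ gives

$$\mathbb E[(1+|\xi|)\omega(\xi)]\le6K+2d\int_K^\infty(1+x)\phi(x)\,dx\le C\kappa.$$

The integrand increases with $|\xi|$, so the bound holds for every centered normal variable of variance at most one. It thus applies to $x_t^\top\boldsymbol\theta$ under the prior, with or without conditioning on $\theta_{ij}=0$. The remaining claims follow from $|\omega'(x)|\le\eta(|x|)\omega(x)$ and $\mathbb E[|\theta_i|\mid x_t^\top\boldsymbol\theta]\le1+|x_t^\top\boldsymbol\theta|$. $\square$

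*Proof of Theorem 2.* We now show the outcome vector $Y$ in the notation. Let $p(Y)$ be its marginal probability, and put

$$q_Y(s)=p(Y)f_Y(s),\qquad S(Y)=(\log q_Y)'(0)=-U_Y'(0).$$

Let $\mathcal T$ be the set of comparisons involving $i$, so $|\mathcal T|\le d$. For $t\in\mathcal T$, let $y_t=1$ if $i$ won and $y_t=-1$ otherwise. Let $Y^t$ record a tie in comparison $t$, with likelihood factor $\phi(x_t^\top\boldsymbol\theta)$ in place of $\Phi(x_t^\top\boldsymbol\theta)$. Thus

$$q_{Y^t}=q_Y\,g_t,\qquad g_t(s)=\mathbb E_{Y,s}\,\lambda(x_t^\top\boldsymbol\theta),$$

and $Y^t$ does not depend on $y_t$.

*Step 1: curvature is a sum of influences.* If $k$ is the opponent in comparison $t$, then $y_tx_t^\top v=(1-v_k)/\sqrt2\in[0,1/\sqrt2]$. Lemma 2(a) gives

$$0\le-y_tg_t'(s)\le\tfrac1{\sqrt2}\,\mathbb E_{Y,s}\,\psi''(x_t^\top\boldsymbol\theta)=\tfrac1{\sqrt2}\,g_t(s)A_t(s),\tag{9}$$

where $A_t(s)=\mathbb E_{Y^t,s}\,\eta(x_t^\top\boldsymbol\theta)$. In particular,

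$$y_t\big(S(Y)-S(Y^t)\big)=|g_t'(0)|/g_t(0)\ge0.\tag{10}$$

Differentiating $U_Y'(s)=\mathbb E_{Y,s}(P\boldsymbol\theta)_i-\sum_{t\in\mathcal T}y_tg_t(s)/\sqrt2$ gives

$$U_Y''(0)=\mathbb E_{Y,0}(Pv)_i+\tfrac1{\sqrt2}\sum_{t\in\mathcal T}|g_t'(0)|,\qquad (Pv)_i\le1.\tag{11}$$

Call $t$ *regular* for $Y$ if $A_t(0)\le2K$. Lemma 2(a), applied to $Y^t$, gives $|A_t'|\le1/\sqrt2$. For regular $t$, Eq. (9) therefore yields

$$|(\log g_t)'(0)|\le2\kappa,\qquad|(\log g_t)'|\le3\kappa\ \text{ on }[-1,1].\tag{12}$$

If $t$ is not regular, then $\mathbb E_{Y,0}[\lambda\eta]>2K\,\mathbb E_{Y,0}\lambda$, with $\lambda,\eta$ evaluated at $x_t^\top\boldsymbol\theta$. By Lemma 1,

$$\mathbb E_{Y,0}[\lambda\eta]\le2\,\mathbb E_{Y,0}[\lambda(\eta-K)]\le1/d.$$

By Eq. (9), these comparisons together contribute at most $1/2$ to Eq. (11). Consequently,

$$\sum_{t\text{ regular}}|g_t'(0)|\ge\tfrac12U_Y''(0)\quad\text{whenever }U_Y''(0)\ge4.\tag{13}$$

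*Step 2: the total weighted influence is small.* Let $\chi$ be $S$ clipped to $[-3\kappa,3\kappa]$, and let $\Psi(\boldsymbol\theta)=\mathbb E[\chi(Y)\mid\boldsymbol\theta]$. The probability that $i$ wins comparison $t$ has $\theta_i$-derivative $\phi(x_t^\top\boldsymbol\theta)/\sqrt2$. By Eq. (10), the value of $\chi$ at a tie lies between its values at a loss and at a win. Splitting each win-loss difference at the tie gives

$$\sqrt2\,\partial_i\Psi=\sum_Y\sum_{t\in\mathcal T}\Pr(Y\mid\boldsymbol\theta)\,\lambda(x_t^\top\boldsymbol\theta)\,|\chi(Y)-\chi(Y^t)|.$$

Multiply by $w$ and average over the prior. By Gaussian integration by parts and Lemma 4,

$$\mathbb E[w\,\partial_i\Psi]=\mathbb E[\Psi\,(\theta_iw-\partial_iw)]\le C\kappa^2R.$$

Therefore

$$\sum_Y\mathcal I(Y)\le C\kappa^2R,\qquad\mathcal I(Y):=\sum_{t\in\mathcal T}|\chi(Y)-\chi(Y^t)|\int q_{Y^t}(s)\,\mathbb E_{Y^t,s}w\,ds.\tag{14}$$

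*Step 3: failures with large curvature.* Suppose Eq. (1) fails for $Y$ and $U_Y''(0)\ge4\kappa^2$. Put $h=U_Y''(0)^{-1/2}\le1/(2\kappa)$, and let $t$ be regular. By Lemma 3 and Eq. (12), neither $S(Y)$ nor $S(Y^t)$ is clipped, so

$$|\chi(Y)-\chi(Y^t)|=|g_t'(0)|/g_t(0).$$

The same two results give $|U_{Y^t}'|\le4/h$ on $[-h,h]$. On this interval, then, $q_{Y^t}\ge e^{-4}q_{Y^t}(0)$ and $\int U_{Y^t}''\le8/h$. By Eq. (8) and Cauchy-Schwarz,

$$\int q_{Y^t}(s)\,\mathbb E_{Y^t,s}w\,ds\ge c\,q_{Y^t}(0)\int_{-h}^h\frac{ds}{U_{Y^t}''(s)}\ge c\,q_Y(0)g_t(0)h^3.$$

Summing over regular $t$, and using Eq. (13) and Lemma 3, gives

$$\mathcal I(Y)\ge c\,q_Y(0)h\ge c\,p(Y).$$

By Eq. (14), these outcomes have total probability at most $C\kappa^2R$.

*Step 4: failures with small curvature.* Suppose Eq. (1) fails and $U_Y''(0)<4\kappa^2$. Lemma 3 and Eq. (8) give $p(Y)\le C\kappa^2q_Y(0)\,\mathbb E_{Y,0}w$. Moreover,

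$$\sum_Yq_Y(0)\,\mathbb E_{Y,0}w=\frac1{2\sqrt\pi}\,\mathbb E[w\mid\theta_{ij}=0]\le C\kappa R.$$

These outcomes have total probability at most $C\kappa^3R$. This proves the first claim.

*Step 5: the Bayes error.* Take $z$ from Lemma 4, and write $\boldsymbol\theta=sz/R+u$ with $u\perp e_i-e_j$. Differentiating the integral over $u$ twice expresses $U_Y''$ as the mean second derivative of the negative log-posterior in direction $z/R$, minus a variance. Since $\psi''<1$, this gives $U_Y''\le1/R$. The Bayes error is therefore

$$\sum_Y\min\Big\{\int_0^\infty q_Y,\int_{-\infty}^0q_Y\Big\}\ge\sum_Yq_Y(0)\int_0^\infty e^{-|S(Y)|s-s^2/(2R)}\,ds.$$

The sum $\sum_Yq_Y$ is the $\mathcal N(0,2)$ density. Its second derivative at zero, $\sum_Yq_Y(0)(S(Y)^2-U_Y''(0))$, is negative. So the average of $|S|$ with weights $q_Y(0)$ is at most $R^{-1/2}$. By Jensen's inequality, the Bayes error is at least

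$$\frac{\sqrt R}{2\sqrt\pi}\int_0^\infty e^{-x-x^2/2}\,dx=\frac{\sqrt R}{2\sqrt\pi}\,\frac{\Phi(-1)}{\phi(1)}>\frac{\sqrt R}6.\qquad\square$$

*Proof of Corollary 2.* A pair satisfying Eq. (1) contributes equally to $L_T(\pi_{pos})$ and $L_T^*$. If all pairs satisfy it, $\pi_{pos}$ is optimal. There is then no loop, since mean differences sum to zero around a cycle. A union bound proves the first claim. For the second, Theorem 2 gives

$$\mathbb E[L_T(\pi_{pos})-L_T^*]\le C\kappa^3\sum_{i<j}R_{ij},\qquad\mathbb EL_T^*\ge\tfrac16\sum_{i<j}\sqrt{R_{ij}}.\qquad\square$$

### A.5 Proof of Theorem 3 for the Lower Bounds

*A family of data sets.* Fix integers $b_a\ge0$ and reals $c_a>0$ for $a<N$. Item $a$ is compared only with item $N$. It loses $b_a$ times and wins $\lceil c_a/\Phi(-\sqrt2\rho)\rceil$ times, where $\rho\to\infty$. Then $\log d\sim\rho^2$, so $\kappa/\rho\to1$.

Write $\theta_a-\theta_N=2\rho+\xi_a/\rho$. We have

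$$\frac{\Phi(-\sqrt2\rho-\xi_a/(\sqrt2\rho))}{\Phi(-\sqrt2\rho)}\to e^{-\xi_a}.$$

The prior term $|P\boldsymbol\theta|^2/2$, less its value at $\xi=0$, tends to $(2/N)\sum_a\xi_a$. Hence, up to additive constants,

$$V\to\sum_{a<N}\big[(b_a+2/N)\xi_a+c_ae^{-\xi_a}\big].$$

These functions are convex and the limit is coercive. So the convergence is locally uniform, and for large $\rho$ they share a lower bound that grows linearly in $|\xi|$. By dominated convergence, the $\xi_a$ converge in law and in moments to independent variables $\log c_a-\log G_a$, where $G_a\sim\mathrm{Gamma}(b_a+2/N,1)$.

Now let $c_2=b_2\to\infty$, so that the limit of $\xi_2$ tends to zero in $L^2$. Along a diagonal sequence of data sets, $\kappa\theta_{12}$ converges in law, mean, variance and median to

$$\zeta=\log c_1-\log G,\qquad G\sim\mathrm{Gamma}(\alpha,1),\quad\alpha=b_1+2/N.$$

*Proof of (a).* Take $N=3$ and $b_1$ large. The median of $G$ is $\alpha-1/3+O(1/\alpha)$ (Berg and Pedersen [2006]). Also,

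$$\mathbb E\log G=\log\alpha-\frac1{2\alpha}+O(\alpha^{-2}),\qquad\operatorname{Var}\log G=\frac1\alpha+O(\alpha^{-2}).$$

Choose $c_1$ so that $\zeta$ has median $-\alpha^{-2}$. Then $\mathbb E\zeta=1/(6\alpha)+O(\alpha^{-2})$. Far along the sequence, $\nu_{12}<0<m_{12}$, and

$$\frac{m_{12}}{\kappa\sigma_{12}^2}\to\frac{\mathbb E\zeta}{\operatorname{Var}\zeta}=\frac16+O(1/\alpha).\qquad\square$$

*Proof of (b).* Corollary 1 gives the upper bound. For the lower bound, take $b_1=0$ and $\log c_1=\mathbb E\log G+1$, so that $\mathbb E\zeta=1$. For $3\le a<N$, take $b_a=0$ and $c_a=e^{aB}$, with $B\to\infty$ along the diagonal sequence.

Eventually $\pi_{pos}$ places item 1 immediately above item 2, and the loss from all other pairs tends to zero. Thus $L_T(\pi_{pos})\to p:=\Pr(\zeta<0)$, while exchanging items 1 and 2 gives a loss tending to $1-p$.

As $N\to\infty$, we have $\alpha=2/N\to0$. Then $-\alpha\log G$ converges in law to a standard exponential variable, and its mean tends to one. Hence $p\to1-1/e$, and $p/(1-p)\to e-1$. $\square$

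*Proof of (c).* For $a=1,2$, put $z_a=\theta_a-\theta_3$. Let $\hat p_a$ be the fraction of its comparisons that item $a$ wins, and let $\hat z_a=\sqrt2\,\Phi^{-1}(\hat p_a)$. The posterior is proportional to

$$\varpi(z_1,z_2)\,e^{-nu_1(z_1)-n^4u_2(z_2)},\qquad u_a(z)=\hat p_a\psi(z/\sqrt2)+(1-\hat p_a)\psi(-z/\sqrt2),$$

where $\varpi$ is a fixed Gaussian density. Each $u_a$ is strictly convex with minimum at $\hat z_a$. Put $\alpha=u_1''(\hat z_1)$, $\beta=\partial_1\log\varpi(\hat z)$ and $\gamma=u_1'''(\hat z_1)$.

We apply Laplace's method, expanding at $\hat z$ and controlling the tails by convexity. Uniformly for $\hat z$ in a compact set, $z_2-\hat z_2$ has posterior second moment $O(n^{-4})$, and $x=\sqrt n(z_1-\hat z_1)$ has density

$$\sqrt\alpha\,\phi(\sqrt\alpha x)\Big[1+\frac{\beta x-\gamma x^3/6}{\sqrt n}\Big]+r_n(x),\qquad\int(1+|x|)|r_n|=O(1/n).$$

In particular, $|z_2-\hat z_2|\le n^{-3/2}$ outside an event of posterior probability $O(1/n)$. Integrating the expansion gives

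$$m_{12}=\hat z_1-\hat z_2+\frac1n\Big(\frac\beta\alpha-\frac\gamma{2\alpha^2}\Big)+O(n^{-3/2}),$$

$$\nu_{12}=\hat z_1-\hat z_2+\frac1n\Big(\frac\beta\alpha-\frac\gamma{3\alpha^2}\Big)+O(n^{-3/2}).$$

With $u=\hat z_1/\sqrt2$, we have $2^{3/2}\gamma=\Phi(u)\psi'''(u)-\Phi(-u)\psi'''(-u)$. By Eq. (2) and the boundedness of $\psi'''$, this is asymptotic to $-u^2\phi(u)$ as $u\to\infty$. Fix a compact interval of positive length on which $\gamma<0$.

For each $\hat z_1$ in that interval, $m_{12}$ and $\nu_{12}$ have opposite signs when $\hat z_2$ lies in an interval of length $c/n$ within $O(1/n)$ of $\hat z_1$. Here we use that $\beta$ varies by only $O(1/n)$ over this range. This accounts for at least $cn\cdot n^3$ pairs of win counts. Each has probability at least $c/(n\cdot n^4)$, because the prior density of the two win probabilities is bounded below on compact subsets of $(0,1)^2$. So Eq. (1) fails with probability at least $c/n$.

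For the last claim, fix true scores with $\theta_2>\theta_1>\theta_3$, and let $n_{ab}$ count the wins of $a$ over $b$. With probability tending to one, $\mathrm{Pred}_T(1>2)<1/2$, so $f(s)<f(-s)$ for some $s>0$.

On the other hand, $x_-^2/2\le\psi(x)\le x_-^2/2+C\log(2+|x|)$. Restricting the marginal integral to $|z_2|\le1$ gives

$$\limsup_{s\to\infty}\frac{U(s)}{s^2}\le\frac{n_{31}}4+\frac13.$$

When $z_1-z_2=-s$, we have $(z_1)_-+(z_2)_+\ge s$. Minimizing $n_{13}(z_1)_-^2+n_{32}(z_2)_+^2$ under this constraint gives

$$\liminf_{s\to\infty}\frac{U(-s)}{s^2}\ge\frac{n_{13}n_{32}}{4(n_{13}+n_{32})}.$$

By the law of large numbers, $n_{13}-n_{31}$ is positive and of order $n$, while $n_{32}$ is of order $n^4$. With probability tending to one, the second bound thus exceeds the first, and $f(s)>f(-s)$ for large $s$. By continuity, $f(s)=f(-s)$ for some $s>0$.

The case $\theta_2<\theta_1<\theta_3$ is symmetric. The two orderings together have prior probability $1/3$. $\square$

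## References

[SUN] Anonymous. Conjugate Bayesian online ranking for Thurstone-Mosteller model via unified skew-normal distributions. Manuscript.

F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4:384–414, 2010.

K. Ball, F. Barthe, and A. Naor. Entropy jumps in the presence of a spectral gap. *Duke Mathematical Journal*, 119:41–63, 2003.

C. Berg and H. L. Pedersen. The Chen-Rubin conjecture in a continuous setting. *Methods and Applications of Analysis*, 13:63–88, 2006.

L. A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Communications in Mathematical Physics*, 214:547–563, 2000.

A. Caplin and B. Nalebuff. Aggregation and social choice: A mean voter theorem. *Econometrica*, 59:1–23, 1991.

X. Chen, K. Jiao, and Q. Lin. Bayesian decision process for cost-efficient dynamic ranking via crowdsourcing. *Journal of Machine Learning Research*, 17, 2016.

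D. Cordero-Erausquin and B. Klartag. Interpolations, convexity and geometric inequalities. In *Geometric Aspects of Functional Analysis*. Springer, 2012. arXiv:1109.3652.

D. Durante. Conjugate Bayes for probit regression via unified skew-normal distributions. *Biometrika*, 106:765–779, 2019.

R. Han, Y. Luo, and Y. Xu. Bradley-Terry model under general comparison graphs. arXiv:2610.06237, 2026.

M. He, P. Liu, and W. W. Sun. Bayesian active ranking from pairwise comparisons: A unified framework for LLM leaderboards. arXiv:2612.36136, 2026.

B. Helffer and J. Sjöstrand. On the correlation for Kac-like models in the convex case. *Journal of Statistical Physics*, 74:349–409, 1994.

S. Jayasinghe, S. Walton, A. Rahat, A. Gray, and C. Wheadon. Alternative strategies for active learning with Bayesian Bradley Terry model. arXiv:2610.29416, 2026.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30:307–358, 2007.

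L. Russo. On the critical percolation probabilities. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 56:229–237, 1981.

M. R. Sampford. Some inequalities on Mill's ratio and related functions. *Annals of Mathematical Statistics*, 24:130–132, 1953.

W. R. van Zwet. Mean, median, mode II. *Statistica Neerlandica*, 33:1–5, 1979.

Y. Yang and C. Ma. Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030, 2026.
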